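# Masked low-rank approximation: an exact computational phase transition on a mask of constant communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked low-rank approximation asks for a low-rank matrix that fits the entries selected by a 0/1 mask. Musco, Musco and Woodruff achieve additive error in polynomial time by inflating the rank by a factor exponential in the communication complexity of the mask. They left open whether relative error is possible, and whether exponential inflation is necessary for unrestricted real matrices. Assuming pseudorandom functions in NC¹, we show that a cheap two-sided protocol does not permit relative error, and that exponential inflation is necessary.

Both answers come from one explicit $n\times n$ mask, a union of two block-diagonal patterns, whose randomized communication complexity is constant. On exactly completable data, we determine the optimal inflation for normalized squared error $n^{-\theta}$: its exponent is $\min\{\theta,1/4\}$. On arbitrary data, we achieve relative error $1+\varepsilon$ with rank $O(kn^{1/4}/\varepsilon^2)$. With any exponent below $1/4$, no finite approximation factor is achievable.

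**Index Terms:** Matrix completion; Low-rank approximation; Communication complexity; Pseudorandom functions; Phase transitions.

## 1 Introduction

Many learning problems require fitting a low-rank model to a matrix in which only some entries can be used. Factor analysis ignores the diagonal, a longitudinal study loses subjects over time, and a multi-source study compares only objects that share a batch. In such problems the design fixes the pattern of usable entries, called the *mask*. It is usually simple and far from random.

Fitting a rank-$k$ model under a general mask is NP-hard [1, 2]. One therefore allows an output of larger rank and compares its error with that of the best rank-$k$ model. We call the ratio of the two ranks the *inflation*.

Earlier work falls into three groups.

1. For random masks and incoherent matrices, nuclear norm minimization needs no inflation [3].
2. For worst-case masks, constant inflation is hard in various settings where the output must be bounded or positive semidefinite [4, 5]. Hardt, Meka, Raghavendra and Weitz [4] ask how much inflation polynomial time requires.
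3. For structured masks and arbitrary data, Musco, Musco and Woodruff [6] obtain additive error with inflation exponential in the communication complexity of the mask.

This paper belongs to the third group and addresses two questions left by [6]. The first is whether low communication complexity also permits *relative* error. The second is whether the exponential inflation is necessary. For masks of deterministic complexity $D$, the conditional lower bound of [6] on the output rank is $\Omega(D/\log D)$. Their bound $2^{\Omega(D)}$ applies only when the output must have a nonnegative or binary factorization.

Under a standard cryptographic assumption, we answer the first question negatively for two-sided protocols and the second affirmatively. We exhibit a mask of constant randomized complexity on which the optimal inflation exponent for relative error is exactly $1/4$. The hard instances have 0/1 completions, while the algorithm may output an arbitrary matrix. The same instances rule out inflation $2^{\gamma D}$ for every $\gamma<1/4$, even with an inverse-polynomial additive error.

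Several ideas come from complexity theory and cryptography. The passage from formulas to low-rank matrices is due to Karchmer and Wigderson [7] and Razborov [8]; see also Gál [9]. Using pseudorandom functions to rule out an efficient test of low complexity follows Razborov and Rudich [10]; see also Kearns and Valiant [11]. The exponent $1/4$ has a counterpart in linear conditional disclosure of secrets, from which we borrow an index-splitting trick [12, 13] and the idea of counting local descriptions [14].

Our contributions are the reduction to masked approximation, a decoding argument that tolerates error and unbounded real entries, and matching algorithms.

## 2 Masked low-rank approximation: mathematical setup

Let $W\in\{0,1\}^{n\times n}$ be the mask, and let the data matrix $A$ vanish outside it. With $\circ$ denoting the entrywise product, put

$$
\operatorname{cost}(L)=\|W\circ(A-L)\|_F^2,\qquad \mathrm{OPT}_k=\inf_{\operatorname{rank}L\le k}\operatorname{cost}(L).
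$$

A *completion* of $A$ is a matrix of cost zero. We consider two guarantees.

> **Additive error:**
> $$\operatorname{cost}(L)\le \mathrm{OPT}_k+\varepsilon\|A\|_F^2. \tag{1}$$
>
> **Relative error with factor $\alpha$:**
> $$\operatorname{cost}(L)\le \alpha\cdot\mathrm{OPT}_k. \tag{2}$$

Algorithms have rational inputs and outputs, may be randomized, and must succeed with probability at least $2/3$. We write $\log$ for the base-two logarithm.

Let $n=N^2$. Index both rows and columns by the grid $[N]^2$. Throughout, $p=(a,b)$ is a row and $q=(a',b')$ is a column.

> **The rook mask:**
> $$W_{pq}=1\quad\Longleftrightarrow\quad a=a'\ \text{ or }\ b=b'. \tag{3}$$

This is the pattern of a space-time covariance matrix for which only same-site and same-time covariances are available. Either equality alone gives a block-diagonal mask. Such a mask is solved with no inflation by taking an SVD of each block and stacking the factors.

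The sets $\{a\}\times[N]$ and $[N]\times\{b\}$ are called *$a$-lines* and *$b$-lines*. For a line $\ell$, the *line block* $Z_\ell$ is the $N\times N$ principal submatrix of $Z$ indexed by $\ell$. Every observed off-diagonal entry lies in one line block, and every diagonal entry lies in two. Hence, for $Z$ supported on the mask,

$$
\|Z\|_F^2\le\sum_\ell\|Z_\ell\|_F^2\le2\|Z\|_F^2. \tag{4}
$$

If $A$ has a completion of rank at most $k$, then all its line blocks have rank at most $k$.

We also use the following standard inequalities, in which $\|\cdot\|_*$ is the nuclear norm:

$$
\|\operatorname{diag}G\|_1\le\|G\|_*\le\sqrt{\operatorname{rank}G}\,\|G\|_F,\qquad
\operatorname{rank}(X\circ Y)\le\operatorname{rank}X\cdot\operatorname{rank}Y. \tag{5}
$$

## 3 Communication and rank inflation

View $W$ as a function of two inputs, with one player holding the row and the other the column. Let $D(W)$ be its deterministic communication complexity, and let $R_\varepsilon(W)$ be its public-coin complexity with error $\varepsilon$. Let $R^1_\varepsilon(W)$ be the one-sided version, in which the protocol never errs on a zero of $W$. Then $R_\varepsilon\le R^1_\varepsilon\le D$.

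The following theorem is our point of comparison. Our proofs do not use it.

**Theorem 1** ([6], additive error from communication). *For every mask, a truncated SVD of $A$ gives:*

1. *a matrix of rank $k2^{R^1_\varepsilon(W)}$ and cost at most $\mathrm{OPT}_k+2\varepsilon\|A\|_F^2$;*
2. *a matrix of rank $k2^{R_\varepsilon(W)}$ and cost at most $\mathrm{OPT}_k+2\varepsilon\|A\|_F^2+\varepsilon\|(1-W)\circ L_{\rm opt}\|_F^2$, where $L_{\rm opt}$ is any rank-$k$ matrix attaining $\mathrm{OPT}_k$.*

For the rook mask, the row player can send independent public-coin hashes of $a$ and $b$, each of $\lceil\log(2/\varepsilon)\rceil$ bits. The column player then reports whether either hash matches. Alternatively, the row player can send $p$ itself. Therefore

$$
R_\varepsilon(W)\le2\lceil\log(2/\varepsilon)\rceil+1,\qquad D(W)\le\log n+2. \tag{6}
$$

The mask is also simple in the analytic sense. With $J$ the all-ones matrix, $W=I\otimes J+J\otimes I-I\otimes I$, so its factorization norm satisfies $\gamma_2(W)\le3$.

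## 4 Analysis of the rank inflation: the rook mask

From now on $W$ is the mask (3). We first prove the lower bound, then give the algorithms, and finally combine them.

### 4.1 Pseudorandom functions and sign patterns: preliminaries

A *formula* is a tree of AND and OR gates whose leaves are input bits or their negations.

**Assumption 1** (pseudorandom functions in NC¹). *There are a constant $C$ and distributions $\mathcal F_\lambda$ on functions $\{0,1\}^\lambda\to\{0,1\}$ with two properties.*

- *For all large $\lambda$, every function in the support of $\mathcal F_\lambda$ has a formula with at most $\lambda^C$ leaves.*
- *For every randomized oracle algorithm running in time $\operatorname{poly}(\lambda)$, the acceptance probabilities on $f\sim\mathcal F_\lambda$ and on a uniformly random function differ by $o(1)$.*

Naor and Reingold [15] construct such functions from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

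The counting tool we need is the following.

**Lemma 1** (Warren [16]). *Let $P_1,\dots,P_m$ be real polynomials of degree at most $d$ in $v\le m$ variables. As $z$ ranges over $\mathbb R^v$, the vector $(\operatorname{sign}P_i(z))_{i\le m}$ takes at most $(4\mathrm e\,dm/v)^v$ values in $\{-1,1\}^m$.*

### 4.2 The lower bound

To a table $S:[N]^2\to\{0,1\}$ we associate the data

$$
A^S_{pq}=S(p)\,(1-S(q))\,\mathbf 1[a=a']. \tag{7}
$$

Each $a$-line block has rank at most one and contains at most $N^2/4$ ones. Each $b$-line block is zero. In particular,

$$
\|A^S\|_F^2\le N^3/4. \tag{8}
$$

The line blocks are thus simple for every $S$. We show that the rank needed to fit them simultaneously reflects the complexity of $S$.

#### 4.2.1 Tables with small formulas

Suppose $S$ has a formula with at most $k$ leaves, each reading a bit of $a$ or a bit of $b$. Take $p,q$ with $S(p)=1$ and $S(q)=0$. Following [7], walk down from the root:

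- at an OR gate, move to the first child that is true on $p$;
- at an AND gate, move to the first child that is false on $q$.

Every node visited is true on $p$ and false on $q$. The walk therefore ends at a bit on which $p$ and $q$ differ. Each move depends on $p$ alone or on $q$ alone, so the pairs ending at a given leaf form a combinatorial rectangle.

Set $L_{pq}=1$ if $S(p)=1$, $S(q)=0$, and the walk ends at a bit of $b$. Set all other entries to zero. Then $L$ is the indicator of at most $k$ disjoint rectangles, so its rank is at most $k$.

Consider an observed pair with $S(p)=1$ and $S(q)=0$. If $a=a'$, the differing bit belongs to $b$, and $L_{pq}=1$. If $b=b'$, it belongs to $a$, and $L_{pq}=0$. On all other pairs both $L$ and $A^S$ vanish. We have proved the following.

**Lemma 2.** *If $S$ has a formula with at most $k$ leaves, then $A^S$ has a 0/1 completion of rank at most $k$.*

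#### 4.2.2 Decoding the table from an approximate completion

Now let $S$ be arbitrary. Let $L$ be a real matrix of rank at most $r$, put $d=r+1$, and suppose that its cost for the data $A^S$ satisfies

$$
\operatorname{cost}(L)\le\frac{N^3}{256\,d}. \tag{9}
$$

A factorization of $L$ has $2N^2r$ parameters, which exceeds the $N^2$ bits of $S$. Counting factorizations therefore gives nothing. We instead recover most of $S$ from one $d\times d$ matrix per line.

Write $L_{pq}=\langle x_p,y_q\rangle$ with $x_p,y_q\in\mathbb R^r$, and define vectors in $\mathbb R^d$ by

$$
\xi_p=(1,x_p),\qquad u_q=(1,-y_q),\qquad v_q=(0,y_q).
$$

With $e_1$ the first coordinate vector, these satisfy

$$
u_q+v_q=e_1,\qquad\langle\xi_p,e_1\rangle=1,\qquad
\langle\xi_p,u_q\rangle=1-L_{pq},\qquad\langle\xi_p,v_q\rangle=L_{pq}. \tag{10}
$$

Choose $\mu>0$ so that $2\mu\sum_p\|\xi_p\|^2\le N^3/(256d)$. For $a,b\in[N]$, define the positive definite matrices

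$$
Q_a=\mu I+\sum_{q:\ S(q)=0,\ a'=a}u_qu_q^T,\qquad
Q'_b=\mu I+\sum_{q:\ S(q)=0,\ b'=b}v_qv_q^T,
$$

and the score

$$
\phi(a,b)=e_1^T(Q_a+Q'_b)^{-1}e_1. \tag{11}
$$

We compare this score with the threshold $\tau=16d/N$.

**i) The score is large at most ones of $S$.** For $p=(a,b)$ with $S(p)=1$, put $E_p=\xi_p^T(Q_a+Q'_b)\xi_p$. By (10),

$$
E_p=2\mu\|\xi_p\|^2+\sum_{q:\ S(q)=0,\ a'=a}(1-L_{pq})^2+\sum_{q:\ S(q)=0,\ b'=b}L_{pq}^2 .
$$

The two sums have no index in common, because $S(q)=0$ forces $q\ne p$. Each of their terms is the squared error of $L$ at an observed entry of row $p$. By (9) and the choice of $\mu$,

$$
\sum_{p:\ S(p)=1}E_p\le\frac{N^3}{128\,d}.
$$

Cauchy–Schwarz gives $1=\langle\xi_p,e_1\rangle^2\le E_p\,\phi(p)$. Hence $\phi(p)\le\tau$ implies $E_p\ge1/\tau$, and

$$
\#\{p:S(p)=1,\ \phi(p)\le\tau\}\le\frac{\tau N^3}{128\,d}=\frac{N^2}{8}. \tag{12}
$$

**ii) The score is small at most zeros of $S$.** For positive definite $Q$, one has $w^TQ^{-1}w=\max_z\,(2\langle w,z\rangle-z^TQz)$. Let $q=(a',b')$ satisfy $S(q)=0$. Splitting $e_1=u_q+v_q$ and maximizing the two parts separately gives

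$$
\phi(q)\le u_q^TQ_{a'}^{-1}u_q+v_q^T(Q'_{b'})^{-1}v_q .
$$

Summed over the zeros of $S$ on one $a$-line, the first term equals $\operatorname{tr}\big(Q_a^{-1}(Q_a-\mu I)\big)\le d$. The second term obeys the same bound on each $b$-line. Thus $\sum_{q:\,S(q)=0}\phi(q)\le2Nd$, and

$$
\#\{q:S(q)=0,\ \phi(q)>\tau\}\le\frac{2Nd}{\tau}=\frac{N^2}{8}. \tag{13}
$$

Let $\mathcal T_d$ be the set of all tables of the form

$$
T(a,b)=\mathbf 1\big[e_1^T(Q_a+Q'_b)^{-1}e_1>16d/N\big],
$$

where $Q_1,\dots,Q_N,Q'_1,\dots,Q'_N$ range over the positive definite $d\times d$ matrices. Adding (12) and (13) proves the next lemma. The argument used no bound on the entries of $L$.

**Lemma 3.** *If a matrix of rank at most $d-1$ satisfies (9) for the data $A^S$, then $S$ differs from some table in $\mathcal T_d$ in at most $N^2/4$ positions.*

#### 4.2.3 Random tables

We next bound the size of $\mathcal T_d$. Since $\det(Q_a+Q'_b)>0$, we have $T(a,b)=1$ exactly when

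$$
P_{a,b}:=e_1^T\operatorname{adj}(Q_a+Q'_b)\,e_1-\tau\det(Q_a+Q'_b)>0 .
$$

These are $N^2$ polynomials of degree at most $d$. Their variables are the $v=Nd(d+1)$ free entries of the $2N$ symmetric matrices.

Fix one choice of matrices for each of the finitely many tables in $\mathcal T_d$. Let $\eta>0$ be smaller than every positive value that any $P_{a,b}$ takes at these choices. The polynomials $P_{a,b}-\eta$ then realize each table as a sign vector with no zeros. If $d(d+1)\le N$, Lemma 1 gives

$$
|\mathcal T_d|\le\Big(\frac{4\mathrm eN}{d+1}\Big)^{Nd(d+1)}\le(2\mathrm eN)^{Nd(d+1)}. \tag{14}
$$

For $0\le\varepsilon\le1/128$, with the convention $1/0=\infty$, define

$$
r_*(n,\varepsilon)=\left\lfloor\min\left\{\frac1{128\,\varepsilon},\ \frac{n^{1/4}}{4\sqrt{\log n}}\right\}\right\rfloor. \tag{15}
$$

**Lemma 4.** *Let $n$ be sufficiently large, let $0\le\varepsilon\le1/128$, and let $S$ be uniformly random. With probability at least $1-\mathrm e^{-n/16}$, every real matrix $L$ of rank at most $r_*(n,\varepsilon)$ has $\operatorname{cost}(L)>\varepsilon\|A^S\|_F^2$.*

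*Proof.* Put $d=r_*+1$. For large $n$ we have $r_*\ge1$, and hence $d\le2r_*\le1/(64\varepsilon)$. By (8), a matrix of cost at most $\varepsilon\|A^S\|_F^2$ satisfies (9). If its rank is at most $r_*$, Lemma 3 places $S$ within Hamming distance $n/4$ of $\mathcal T_d$.

By (15), $r_*^2\le N/(32\log N)$. For large $N$, this gives $d(d+1)\ln(2\mathrm eN)\le N/16$. Then (14) yields $|\mathcal T_d|\le\mathrm e^{n/16}$.

By Hoeffding's inequality, $S$ lies within distance $n/4$ of any fixed table with probability at most $\mathrm e^{-n/8}$. A union bound completes the proof. ∎

#### 4.2.4 Hardness

**Theorem 2** (lower bound). *Suppose Assumption 1 holds. Fix $\delta>0$ and a rational sequence $\varepsilon(n)\in[0,1/128]$ computable in time $\operatorname{poly}(n)$. No polynomial-time algorithm solves the following problem for all large $n$.*

- *The input is 0/1 data $A$ on the rook mask, promised to have a 0/1 completion of rank at most $n^\delta$.*
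- *The output is any matrix $L$ with $\operatorname{rank}L\le r_*(n,\varepsilon(n))$ and $\operatorname{cost}(L)\le\varepsilon(n)\|A\|_F^2$.*

*Proof.* Suppose such an algorithm exists. Fix an integer $j\ge C/(2\delta)$ and put $N=\lambda^j$, so that $n^\delta\ge\lambda^C$.

Given an oracle $f:\{0,1\}^\lambda\to\{0,1\}$, let $S(a,b)$ be the value of $f$ on the concatenated binary encodings of $a$ and $b$, padded with zeros. For large $\lambda$ these are $N^2$ distinct inputs. Query all of them, form $A^S$, and run the algorithm up to its polynomial time bound. Accept if its output satisfies the stated bounds on rank and cost. Both bounds can be checked exactly in rational arithmetic, so the test takes time $\operatorname{poly}(\lambda)$.

If $f\sim\mathcal F_\lambda$, then $S$ has a formula with at most $\lambda^C$ leaves. The promise holds by Lemma 2, and the test accepts with probability at least $2/3$.

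If $f$ is uniformly random, then so is $S$. By Lemma 4, the test accepts with probability at most $\mathrm e^{-n/16}$. This contradicts Assumption 1. ∎

If the functions in Assumption 1 are secure against time $2^{\lambda^\kappa}$ for some $\kappa\in(0,1)$, one may take $N=2^{\lceil\lambda^{\kappa/2}\rceil}$. The same proof then replaces $n^\delta$ by $(\log n)^{O(1)}$.

### 4.3 The upper bound

In Sections 4.3.1 and 4.3.2, we assume that every line block of $A$ has rank at most $s$. Factor each $a$-line block with inner dimension $s$ and stack the factors. This gives a matrix $L^1$ of rank at most $s$ that agrees with $A$ whenever $a=a'$. In the same way, we obtain $L^2$ of rank at most $s$ that agrees with $A$ whenever $b=b'$. It remains to combine them.

#### 4.3.1 Exact gluing

Let $h=\lceil\sqrt N\rceil$. Identify $[N]$ with a subset of $[h]^2$, and write $b=(b_1,b_2)$ and $b'=(b'_1,b'_2)$. Given $f:[N]^2\to\mathbb R$, extend it by zero to $[N]\times[h]^2$ and define

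$$
M^f_{pq}=f\big(a,(b'_1,b_2)\big)-f\big(a',(b'_1,b_2)\big).
$$

The first term depends on the column only through $b'_1$. The second depends on the row only through $b_2$. Each therefore has rank at most $h$, and

$$
\operatorname{rank}M^f\le2h,\qquad
M^f_{pq}=\begin{cases}0&\text{if }a=a',\\ f(p)-f(q)&\text{if }b=b'.\end{cases} \tag{16}
$$

The difference $\Delta=L^2-L^1$ has a factorization $\Delta_{pq}=\sum_{i=1}^{2s}f_i(p)g_i(q)$. Its diagonal is zero, because both matrices agree with $A$ there. Subtracting $\Delta_{qq}=0$ gives

$$
\Delta_{pq}=\sum_{i=1}^{2s}\big(f_i(p)-f_i(q)\big)g_i(q).
$$

Now set

$$
L_{pq}=L^1_{pq}+\sum_{i=1}^{2s}M^{f_i}_{pq}\,g_i(q).
$$

By (16), $L$ equals $L^1$ when $a=a'$, and equals $L^1+\Delta=L^2$ when $b=b'$. Each of the $2s$ summands has rank at most $2h$. All operations are rational, so we obtain the following.

**Lemma 5.** *If every line block of $A$ has rank at most $s$, then a completion of rank at most $s(4\lceil\sqrt N\rceil+1)$ can be computed in deterministic polynomial time.*

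#### 4.3.2 Approximate gluing

Let $t$ be a positive integer. Choose independent uniformly random maps $\pi_1,\pi_2:[N]\to[t]$ and $\pi_3:[N]^2\to[st]$. We handle the off-diagonal entries by hashing, as in [6]:

$$
L'_{pq}=L^1_{pq}\,\mathbf 1[\pi_2(b)\ne\pi_2(b')]+L^2_{pq}\,\mathbf 1[\pi_1(a)\ne\pi_1(a')].
$$

Each indicator matrix has at most $t$ distinct rows, so $\operatorname{rank}L'\le2st$ by (5). The diagonal of $L'$ is zero.

At an observed off-diagonal entry, one of the two terms vanishes. The other equals $A_{pq}$, except with probability $1/t$, when it is zero. The expected squared error on these entries is therefore at most $\|A\|_F^2/t$.

To restore the diagonal, choose rational $w_p\ge0$ with $|A_{pp}|\le w_p^2\le4|A_{pp}|$. With $0/0=0$, put

$$
K_{pq}=\frac{A_{pp}}{w_p}\,w_q\,\mathbf 1[\pi_3(p)=\pi_3(q)].
$$

Then $\operatorname{rank}K\le st$ and $K_{pp}=A_{pp}$. By (4) and (5), the expected squared mass of $K$ on the observed off-diagonal entries is at most

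$$
\frac4{st}\sum_\ell\|\operatorname{diag}A_\ell\|_1^2\le\frac4t\sum_\ell\|A_\ell\|_F^2\le\frac8t\|A\|_F^2 .
$$

Using $(x+y)^2\le2x^2+2y^2$, we get $\mathbb E\operatorname{cost}(L'+K)\le18\|A\|_F^2/t$. For $t=\lceil54/\varepsilon\rceil$, Markov's inequality gives the next lemma.

**Lemma 6.** *If every line block of $A$ has rank at most $s$, then a matrix of rank at most $3s\lceil54/\varepsilon\rceil$ and cost at most $\varepsilon\|A\|_F^2$ can be found with probability at least $2/3$. The running time is polynomial in the input size and $1/\varepsilon$.*

#### 4.3.3 Arbitrary data

For noisy data, separate low-rank fits of the line blocks may disagree on the diagonal, so Lemma 5 does not apply directly. A convex program with a nuclear norm term for each line reconciles them at small cost.

**Theorem 3** (relative error). *For arbitrary data on the rook mask, any $k\ge1$ and any $\varepsilon\in(0,1]$, one can compute $L$ with*

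$$
\operatorname{rank}L=O(kn^{1/4}/\varepsilon^2),\qquad\operatorname{cost}(L)\le(1+\varepsilon)\,\mathrm{OPT}_k .
$$

*The running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* See Appendix A. ∎

### 4.4 The phase transition

Let $\theta$ be a positive rational number or $\infty$, with $n^{-\infty}=0$. Call $(\theta,\rho)$ *achievable* if there are a constant $c$ and a polynomial-time algorithm with the following guarantee. Given $k$ and data on the rook mask having a completion of rank at most $k$, it returns $L$ with

$$
\operatorname{rank}L\le c\,k^c\,n^\rho,\qquad\operatorname{cost}(L)\le n^{-\theta}\|A\|_F^2 .
$$

**Theorem 4** (phase transition on the rook mask). *Under Assumption 1:*

> $$(\theta,\rho)\ \text{ is achievable if and only if }\ \rho\ge\min\{\theta,\,1/4\}. \tag{17}$$

*The "if" direction is unconditional, and its rank bound is linear in $k$.*

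*Proof.* Lemma 5 gives cost zero with rank $O(kn^{1/4})$. For finite $\theta$, Lemma 6 with $\varepsilon=1/\lceil n^\theta\rceil$ gives the required cost with rank $O(kn^\theta)$. This proves achievability.

Conversely, suppose $(\theta,\rho)$ is achievable with $\rho<\rho_*:=\min\{\theta,1/4\}$. Choose a rational $\delta>0$ with $c\delta+\rho<\rho_*$, and run the algorithm with $k=\lfloor n^\delta\rfloor$. Put $\varepsilon(n)=\min\{1/128,\,1/\lfloor n^\theta\rfloor\}$, or $\varepsilon(n)=0$ if $\theta=\infty$.

For large $n$, we have $n^{-\theta}\le\varepsilon(n)$ and $r_*(n,\varepsilon(n))=\Omega(n^{\rho_*}/\sqrt{\log n})$. The output rank is at most $cn^{c\delta+\rho}$, which is eventually below $r_*$. This contradicts Theorem 2. ∎

The same exponent governs relative error on arbitrary data.

**Corollary 1** (relative error). *Suppose Assumption 1 holds. Let $\alpha(n)$ be any finite approximation factor with $\inf_n\alpha(n)>1$. On the rook mask, guarantee (2) can be achieved in polynomial time with rank $O(k^{O(1)}n^\rho)$ if and only if $\rho\ge1/4$.*

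*Proof.* Sufficiency is Theorem 3. For necessity, (2) forces cost zero on completable data, so Theorem 4 applies with $\theta=\infty$. ∎

Finally, we express the lower bounds in the terms of Theorem 1.

**Corollary 2** (communication form). *Under Assumption 1, the following hold for polynomial-time algorithms with unrestricted output matrices, already on the rook mask.*

1. *For every function $\Phi$, every fixed $\varepsilon>0$ and every $\rho<1/4$, no finite relative error is achievable with rank $k^{O(1)}\,\Phi(R_\varepsilon(W))\,n^\rho$. The same holds with $\lceil\gamma_2(W)\rceil$ in place of $R_\varepsilon(W)$.*
2. *For every $\gamma\in(0,1/4)$, the additive guarantee (1) with $\varepsilon=n^{-1/4}$ is not achievable with rank $k^{O(1)}2^{\gamma D(W)}$. The same holds with $R^1_\varepsilon$ or $R_\varepsilon$ in place of $D$.*

*Proof.* By Section 3, the argument of $\Phi$ takes only finitely many values on rook masks. Part 1 therefore follows from Theorem 4 with $\theta=\infty$.

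For part 2, (6) gives $2^{\gamma D(W)}\le2n^\gamma$. Apply Theorem 4 with $\theta=1/4$, and use $R_\varepsilon\le R^1_\varepsilon\le D$. ∎

## 5 Conclusion

One block-diagonal mask requires no rank inflation. Under a standard cryptographic assumption, a union of two can require polynomial inflation, although its randomized communication complexity and factorization norm remain constant. For the rook mask, the optimal exponent is $\min\{\theta,1/4\}$ at normalized error $n^{-\theta}$, and $1/4$ for relative error. Consequently, the two-sided theorem of [6] has no relative-error analogue. The exponential inflation in Theorem 1 is also necessary for unrestricted real matrices, up to the constant in the exponent.

Three questions remain outside these results.

- Our hard instances have growing rank, either $n^\delta$ or polylogarithmic under subexponential security. The lower bounds of [4, 5, 6] use other assumptions and hold at constant rank. We do not settle the question in [4] about polynomial inflation at rank three.
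- Our result on relative error concerns two-sided protocols. It does not rule out relative error for masks with cheap one-sided protocols, or for particular families such as banded masks.
- We do not know whether some other mask of constant communication forces an exponent larger than $1/4$.

## Appendix A: Proof of Theorem 3

We need a truncation that leaves the diagonal unchanged.

**Lemma 7.** *For every square matrix $G$ and integer $s\ge1$, one can construct a matrix $\widetilde G$ with*

$$
\operatorname{rank}\widetilde G\le2s,\qquad\operatorname{diag}\widetilde G=\operatorname{diag}G,\qquad\|G-\widetilde G\|_F\le\frac{3\|G\|_*}{\sqrt s}.
$$

*Proof.* If $s$ is at least the dimension of $G$, take $\widetilde G=G$. Otherwise, let $G_s$ be the rank-$s$ truncated SVD, and put $H=G-G_s$ and $z=\operatorname{diag}H$. Every singular value of $H$ is at most $\|G\|_*/s$. Hence

$$
\|z\|_2\le\|H\|_F\le\frac{\|G\|_*}{\sqrt s},\qquad\|z\|_1\le\|H\|_*\le\|G\|_* .
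$$

Order the indices so that $|z_1|\ge|z_2|\ge\cdots$. For $j\in[s]$, let $I_j=\{j,j+s,j+2s,\dots\}$ and $m_j=\sum_{i\in I_j}|z_i|$.

For $i\ge1$, the number $|z_{j+is}|$ is at most the average of $|z_{(i-1)s+1}|,\dots,|z_{is}|$. Thus $m_j\le|z_j|+\|z\|_1/s$, and

$$
\Big(\sum_jm_j^2\Big)^{1/2}\le\|z\|_2+\frac{\|z\|_1}{\sqrt s}\le\frac{2\|G\|_*}{\sqrt s}.
$$

Let $K_{ii'}=\operatorname{sign}(z_i)\sqrt{|z_iz_{i'}|}$ when $i$ and $i'$ lie in the same set $I_j$, and let $K_{ii'}=0$ otherwise. Then $K$ has rank at most $s$, diagonal $z$, and $\|K\|_F^2=\sum_jm_j^2$. The matrix $\widetilde G=G_s+K$ has all three properties. ∎

*Proof of Theorem 3.* For each line $\ell$, let $B_\ell$ be a best rank-$k$ approximation of $A_\ell$. Put

$$
s=\lceil(72/\varepsilon)^2k\rceil,\qquad\beta^2=\sum_\ell\|A_\ell-B_\ell\|_F^2 .
$$

On matrices $Z$ supported on the mask, consider the convex function

$$
\Psi(Z)=\|A-Z\|_F+\frac3{\sqrt s}\Big(\sum_\ell\|Z_\ell-B_\ell\|_*^2\Big)^{1/2}.
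$$

**i) The minimum of $\Psi$ is small.** Let $L^*$ be any matrix of rank at most $k$, and let $\omega=\operatorname{cost}(L^*)$. By optimality of $B_\ell$,

$$
\|A_\ell-B_\ell\|_F\le\|A_\ell-L^*_\ell\|_F,\qquad\|L^*_\ell-B_\ell\|_F\le2\|A_\ell-L^*_\ell\|_F .
$$

The matrix $L^*_\ell-B_\ell$ has rank at most $2k$. Therefore (4) and (5) give $\beta^2\le2\omega$ and $\sum_\ell\|L^*_\ell-B_\ell\|_*^2\le16k\omega$. It follows that

$$
\Psi(W\circ L^*)\le\big(1+12\sqrt{k/s}\big)\sqrt\omega\le(1+\varepsilon/6)\sqrt\omega .
$$

Taking the infimum over $L^*$, we obtain

$$
\min\Psi\le(1+\varepsilon/6)\sqrt{\mathrm{OPT}_k},\qquad\beta\le\sqrt{2\,\mathrm{OPT}_k}. \tag{18}
$$

**ii) A near-minimizer can be computed.** If $\beta=0$, take $Z=A$, for which $\Psi(Z)=0$.

Otherwise, note that $\Psi$ is $O(\sqrt N)$-Lipschitz in the Frobenius norm. It has a minimizer within distance $\Psi(A)\le3\sqrt{N/s}\,\beta$ of $A$. The subgradient method started at $A$ therefore finds $Z$ with $\Psi(Z)\le\min\Psi+\varepsilon\beta/9$ in $\operatorname{poly}(N,1/\varepsilon)$ steps.

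In both cases, (18) gives

$$
\Psi(Z)\le(1+\varepsilon/3)\sqrt{\mathrm{OPT}_k}.
$$

**iii) Rounding.** Apply Lemma 7 to each $G_\ell=Z_\ell-B_\ell$, and put $\widetilde Z_\ell=B_\ell+\widetilde G_\ell$. This block has rank at most $k+2s$ and the same diagonal as $Z_\ell$.

Distinct line blocks overlap only on the diagonal. The blocks $\widetilde Z_\ell$ therefore define a single matrix $\widetilde Z$ supported on the mask. By (4) and Lemma 7,

$$
\|A-\widetilde Z\|_F\le\|A-Z\|_F+\Big(\sum_\ell\|G_\ell-\widetilde G_\ell\|_F^2\Big)^{1/2}\le\Psi(Z).
$$

Lemma 5 completes $\widetilde Z$ to a matrix $L$ of rank at most $(k+2s)(4\lceil\sqrt N\rceil+1)=O(kn^{1/4}/\varepsilon^2)$. Its cost satisfies

$$
\operatorname{cost}(L)=\|A-\widetilde Z\|_F^2\le(1+\varepsilon/3)^2\,\mathrm{OPT}_k\le(1+\varepsilon)\,\mathrm{OPT}_k .
$$

**iv) Finite precision.** The SVDs and square roots need only be approximated.

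For $B_\ell$, it suffices to use a rational rank-$k$ matrix whose error is at most twice the optimum. If $\operatorname{rank}A_\ell\le k$, take $A_\ell$ itself. Otherwise the optimal error is at least $2^{-\operatorname{poly}(\text{input size})}$, so polynomially many bits suffice.

In Lemma 7, replace $G_s$ by a rational rank-$s$ matrix within nuclear distance $\|G\|_*/\sqrt s$ of it. Replace the nonzero entries of $K$ by $z_iw_{i'}/w_i$, with rational $w_i$ satisfying $|z_i|\le w_i^2\le4|z_i|$. The rank bounds and the diagonal identity remain exact.

These changes affect only absolute constants. They are absorbed by constant-factor changes in the coefficient of the second term of $\Psi$, in $s$, and in the optimization tolerance. The final gluing step uses exact rational arithmetic. ∎
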